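# A Short Proof of the Regret Bound for Strategy Selection in VANET Advertising

Claude

*Autonomous unpublished manuscript*

**Abstract**—An advertiser in a vehicular ad-hoc network (VANET) must repeatedly decide which city blocks to rent. Hosseinalipour, Nayak and Dai proposed an exponential-weights algorithm for this task and bounded its expected regret. This paper proves their bound in three short steps, with no second-order expansion and no second-moment estimate. The setting is that of their proof: utilities lie in $[0,1]$, virtual rewards are unbiased, and the benchmark is the best fixed strategy. The key observation is that the current selection probabilities dominate a fixed multiple of the next normalized weights. The argument covers all admissible parameters and gives the constant $1$ in place of $e-1$, as was already known for the classical Exp3 algorithm.

**Index Terms**—Vehicular ad-hoc networks, Mobile advertising, Regret minimization, Exponential weights.

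## I. INTRODUCTION

The roadside units of a vehicular network can deliver advertisements to passing vehicles. In the scheme of Hosseinalipour, Nayak and Dai [1], a company rents these units block by block, and learns from past utilities which of $A$ feasible sets of blocks to rent. It mixes exponential weights with uniform exploration, of mass $\gamma$, and with exploration of similar strategies, of mass $\eta$. The main result [1, Theorem 1] bounds the expected regret by

$$
(e-1)\gamma H^*+\frac{A(1-\gamma-\eta)}{\gamma}\ln A+\eta H^*, \tag{1}
$$

where $H^*$ is the total utility of the best strategy.

### A. Related Work

The algorithm is a variant of Exp3, due to Auer, Cesa-Bianchi, Freund and Schapire [2]. Its reward estimate has the side-observation form of Mannor and Shamir [3]. The proof in [1] adapts that of [2, Theorem 3.1]. It bounds the exponential by a quadratic, estimates the second moment of the virtual rewards, and charges the resulting error to $H^*$.

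The closest earlier result comes from the work of Audibert and Bubeck [4], as presented in [5, Appendix F.2]. For reward-based Exp3, it already has $1$ in place of $e-1$. That proof also produces a second-order remainder, and then checks a numerical condition under which the exploration term absorbs it.

The short textbook analysis of Exp3 [6] concerns a different, loss-based update and also passes through second moments. The same holds for the recent refinement in [7, Proposition A.4]. A black-box reduction to full information avoids second moments, but yields regret of order $T^{2/3}$ over $T$ rounds [8], whereas (1) yields order $\sqrt T$.

Our proof borrows the "be the leader" idea of Kalai and Vempala [9], which compares an algorithm with one that sees a step ahead. Poland [10, Section 4] applied this idea to a perturbed-leader algorithm with bandit costs. He compared consecutive probabilities using $1-x\le e^{-x}$, as we do, and obtained an additive error for each action. The logarithm of the total weight is the usual potential, also used in [1], [2].

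### B. Contributions

We observe that, for the algorithm of [1], the comparison with the next step has no additive error. The exploration mass $\gamma/A$ of a strategy covers the largest increase that one update can cause. This one-line fact replaces the quadratic bound, the second-moment estimate, and the treatment of the remainder. The resulting proof of (1) uses only $1-x\le e^{-x}$ and Jensen's inequality, once each, and relies on none of the cited results.

*Structure of the paper:* Section II fixes the model. Section III recalls the algorithm and proves the bound. Section IV, which the proof does not need, shows why the virtual reward must be read in its unbiased form. Section V concludes.

## II. SYSTEM MODEL

We use the model of [1] for a single advertiser. There are $N$ blocks and $T$ time-batches. A *strategy* is a nonempty set of blocks. The utility of strategy $i$ in time-batch $t$ is

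$$
H_i(t)=\frac1Z\sum_{k\in i}\left(\frac{b_k-y_k}{\ln(b_k/y_k)}\,\nu_k(t)-y_ke^{\hat\nu_k(t)}+y_k\right).
$$

For block $k$, $b_k$ is the budget, $y_k$ is the geographical price factor, and $\nu_k(t)$ and $\hat\nu_k(t)$ are the vehicle density and its predicted lower bound. The constant $Z$ normalizes utilities to be at most one. The feasible set $\mathcal A$, of size $A$, consists of strategies with positive utility. Our proof uses only

$$
0\le H_i(t)\le 1\qquad (i\in\mathcal A,\ 1\le t\le T).
$$

The utilities form an arbitrary fixed array. If they are random and independent of the advertiser's own randomization, the results apply after conditioning on them.

Let $a(t)$ be the strategy played in time-batch $t$. The collected utility, the benchmark, and the regret are

$$
H_{\mathbf a}=\sum_{t=1}^T H_{a(t)}(t),\qquad H^*=\max_{i\in\mathcal A}\sum_{t=1}^T H_i(t),\qquad R_{\mathbf a}=H^*-H_{\mathbf a}.
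$$

As in the proof of [1, Theorem 1], the best strategy is a single element of $\mathcal A$. When the utilities are constant in time, it is also optimal among all sequences of strategies.

## III. REGRET-BASED MINIMIZATION

### A. Basic idea

Imagine an advertiser who could choose according to the weights *after* they have been updated with the current virtual rewards. By Jensen's inequality, this advertiser would trail the best strategy by at most $(A/\gamma)\ln A$ in total virtual reward. The real advertiser gives every strategy at least $1-\gamma-\eta$ times the probability that the imaginary one does. Rewards are nonnegative, so the real advertiser secures at least that fraction of the imaginary one's reward.

### B. Application in mobile advertising in VANETs

As in [1], let $\gamma,\eta\in(0,1]$ with $\gamma+\eta\le1$. Each strategy has a weight $w_i(t)$, with $w_i(1)=1$. Write

$$
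c=1-\gamma-\eta,\qquad \varepsilon=\frac\gamma A,\qquad W_t=\sum_{i\in\mathcal A}w_i(t),\qquad q_i(t)=\frac{w_i(t)}{W_t}.
$$

**Mixed strategy updating rule:** The strategy $a(t)$ is drawn from the distribution

$$
p_i(t)=c\,q_i(t)+\varepsilon+\eta\,r_i(t). \tag{2}
$$

Here $r(t)$ is a probability vector. In [1], $r_i(t)$ is proportional to the total weight of the strategies $j$ with $|i\triangle j|\le\psi$, for a similarity threshold $\psi$. Its form plays no role in the proof.

**Updating rule for strategy weights:** After the draw, the weights become

$$
w_i(t+1)=w_i(t)\,e^{\varepsilon Q_i(t)},\qquad
Q_i(t)=\frac{H_i(t)\,\mathbf 1\{a(t)\cap i\neq\emptyset\}}{\sum_{j\in\mathcal A:\,j\cap i\neq\emptyset}p_j(t)}. \tag{3}
$$

The indicator is not displayed in [1, Eq. (10)], but the proof there takes the virtual reward $Q_i(t)$ to be unbiased, which requires it. Section IV shows that (1) is false without it.

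The denominator in (3) is at least $p_i(t)$. It also equals the conditional probability that the indicator is one. Hence

$$
0\le Q_i(t)\le\frac1{p_i(t)},\qquad E\big[Q_i(t)\mid a(1),\dots,a(t-1)\big]=H_i(t). \tag{4}
$$

**Theorem 1.** *For any utilities in $[0,1]$ and any $\gamma,\eta\in(0,1]$ with $\gamma+\eta\le1$, the algorithm (2)–(3) satisfies*

$$
E[R_{\mathbf a}]\le\gamma H^*+\frac{A(1-\gamma-\eta)}{\gamma}\ln A+\eta H^*. \tag{5}
$$

*In particular, since $1<e-1$, the expected regret is at most (1).*

**Proof.** We bound $\ln(W_{T+1}/W_1)$ from both sides.

**Upper bound derivation:** Weights never decrease, so $W_{t+1}\ge W_t$. Using (4), then (2), then $1-x\le e^{-x}$ at $x=\varepsilon/p_i(t)$, we get

$$
c\,q_i(t+1)\;\le\;c\,q_i(t)\,e^{\varepsilon/p_i(t)}\;\le\;\big(p_i(t)-\varepsilon\big)e^{\varepsilon/p_i(t)}\;\le\;p_i(t). \tag{6}
$$

Undoing the update (3) and applying Jensen's inequality gives

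$$
\ln\frac{W_{t+1}}{W_t}\;=\;-\ln\sum_i q_i(t+1)\,e^{-\varepsilon Q_i(t)}\;\le\;\varepsilon\sum_i q_i(t+1)\,Q_i(t). \tag{7}
$$

**Lower bound derivation:** Let $i^*$ be a best strategy. We have $W_{T+1}\ge w_{i^*}(T+1)$ and $W_1=A$. Multiplying (7) by $c\ge0$, inserting (6), and summing over $t$ therefore gives

$$
c\Big(\varepsilon\sum_{t=1}^TQ_{i^*}(t)-\ln A\Big)\;\le\;c\ln\frac{W_{T+1}}{W_1}\;\le\;\varepsilon\sum_{t=1}^T\sum_i p_i(t)\,Q_i(t). \tag{8}
$$

Now take expectations. Since $p(t)$ is determined by the earlier draws, (4) turns (8) into $c(\varepsilon H^*-\ln A)\le\varepsilon E[H_{\mathbf a}]$. Thus $H^*-E[H_{\mathbf a}]\le(1-c)H^*+(c/\varepsilon)\ln A$, which is (5). $\square$

The virtual rewards enter only through (4). The same proof therefore covers the bandit estimate $H_i(t)\mathbf 1\{a(t)=i\}/p_i(t)$ and the full-information choice $Q_i(t)=H_i(t)$. It also allows $\eta=0$, and so includes the Exp3 bound of [2, Theorem 3.1].

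The conclusion of [1] about average regret follows directly.

**Theorem 2.** *In the setting of Theorem 1, fix $A$ and set $\gamma=\Omega_1T^{-\Gamma_1}$ and $\eta=\Omega_2T^{-\Gamma_2}$, where $\Omega_1,\Omega_2>0$ and $0<\Gamma_1,\Gamma_2<1$. Then $\limsup_{T\to\infty}E[R_{\mathbf a}]/T\le0$. If the utilities are constant in time, then $E[R_{\mathbf a}]/T\to0$.*

**Proof.** For large $T$ we have $\gamma+\eta\le1$. Since $H^*\le T$, Theorem 1 gives

$$
\frac{E[R_{\mathbf a}]}T\le\gamma+\eta+\frac{A\ln A}{\gamma T},
$$

and the right side tends to zero. For constant utilities we also have $R_{\mathbf a}\ge0$. $\square$

## IV. A TWO-BLOCK EXAMPLE

The following example shows that writing the indicator in (3) does not weaken the theorem of [1], because no such theorem holds without it.

**Proposition 1.** *If the indicator is deleted from (3), there are a static two-block network and admissible $\gamma,\eta,T$ for which the expected regret exceeds (1).*

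**Proof.** Take two identical blocks, each with constant utility $h\in(0,1/2]$. The feasible strategies $\{1\},\{2\},\{1,2\}$ have utilities $h,h,2h$. Thus $A=3$ and $H^*=2hT$. Let $\eta=\gamma\le1/10$, so that $c\ge4/5$.

Without the indicator, the weights are deterministic. By symmetry, the two singletons have the same weight and the same selection probability $\pi_t$. Their virtual reward is $h/(1-\pi_t)$, while that of $\{1,2\}$ is $2h$. Put $u_t=\ln\big(w_{\{1,2\}}(t)/w_{\{1\}}(t)\big)$. Then

$$
u_1=0,\qquad u_{t+1}-u_t=\varepsilon h\Big(2-\frac1{1-\pi_t}\Big),\qquad \pi_t\ge\frac{c}{2+e^{u_t}}.
$$

Every increment is at most $\varepsilon h$, so $u_t\le s_t:=\varepsilon h(t-1)$. While $s_t\le\ln2$, this gives $\pi_t\ge1/5$, and the increment is at most $3\varepsilon h/4$. Hence $u_t\le f(s_t)$ for all $t$, where

$$
f(s)=s-\tfrac14\min\{s,\ln2\}.
$$

The expected regret in time-batch $t$ is $2h\pi_t$. Since $f$ is increasing, comparison of the sum with an integral gives

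$$
\varepsilon E[R_{\mathbf a}]\ge c\int_0^{\varepsilon hT}\frac{2\,ds}{2+e^{f(s)}}.
$$

Take $T=\lceil\gamma^{-3/2}\rceil$ and let $\gamma\to0$. The right side tends to

$$
\int_0^\infty\frac{2\,ds}{2+e^{f(s)}}\;>\;\int_0^\infty\frac{2\,ds}{2+e^{s}}\;=\;\ln3.
$$

On the other hand, $\varepsilon$ times (1) equals $c\ln3+O(\gamma^2T)$, which tends to $\ln3$. So the bound (1) fails for all sufficiently small $\gamma$. $\square$

## V. CONCLUSION

We proved the regret bound of [1], with unbiased virtual rewards and against the best fixed strategy, for all admissible parameters. Uniform exploration makes the selection probabilities dominate $1-\gamma-\eta$ times the next normalized weights. Given this, Jensen's inequality and a telescoping sum finish the proof, and no second-order term arises.
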